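# A tight lower bound for linearizing the minimum bisection by tree-like dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer approximate the minimum bisection by replacing the cost of a cut with an upper bound called its charge. The charge is computed by a $(\min,+)$ formula, that is, a dynamic program whose subproblems form a tree. On planar graphs their formula has polynomial size and overestimates every bisection by a factor of $O(\log n)$.

We show that this factor is optimal. For every fixed $w$ and $\epsilon>0$, there are planar graphs on which every such formula of size $n^w$ overestimates some bisection by $\Omega(\log n)$. This remains true if there are $2^{n^{1-\epsilon}}$ formulas and each bisection uses the best of them. In particular, that many dominating trees are, in the worst case, no better than one tree up to a constant factor. For growing $w$ we prove a bound of $\Omega(\log n/(w\log^2 w))$ on graphs with no $K_7$ minor, and $\Omega(\log n/\log w)$ on general graphs. The bounds are unconditional. They do not apply to dynamic programs that share subproblems.

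## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices. We view a *cut* as a coloring of $V$ in white and black. Its *cost* is the number of edges whose endpoints differ in color. A *bisection* is a cut with $n/2$ vertices of each color.

Feige and Krauthgamer [FK00] describe their algorithm for minimum bisection as a linearization of the cost. Once labels are guessed for the nodes of a decomposition tree, the cost is bounded by a sum of charges of single vertices. We ask how accurate such a scheme can be when the decomposition, the guesses and the charges are all arbitrary.

A *formula* is a rooted tree in which each node $g$ has a real constant and a nonempty set $V(g)\subseteq V$. The set at the root is $V$. There are three kinds of nodes.

- A *leaf* has a single vertex, and specifies a color for it.
- A *min node* has one or more children, all with the same set as itself.
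- A *sum node* has two children, whose sets partition its own.

The *size* is the number of nodes. A *parse* is obtained by starting at the root and taking one child of each min node reached and both children of each sum node reached. It contains one leaf for each vertex, and so produces a cut. Its *value* is the sum of the constants at its nodes. Thus min nodes are guesses and sum nodes are divide steps, and a divide step may depend on all earlier guesses.

A *linearization* of $G$ is a family of formulas in which the value of every parse is at least the cost of the cut it produces. The *charge* of a cut is the least value of a parse producing it, or $\infty$ if there is none. The *distortion* is the largest ratio of charge to cost over all bisections.

A bisection of minimum charge can be found in time polynomial in the total size, by tabulating the best value at each node for each number of white vertices. Its cost is within the distortion of the minimum.

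### 1.1 Previous work

The algorithm of [FK00] builds one formula of polynomial size and distortion $O(\tau\log n)$, where $\tau$ is the approximation ratio available for min-ratio cuts (see Section 5.1). This is $O(\log n)$ on graphs excluding a fixed minor. Räcke [Räc08] obtained $O(\log n)$ on all graphs from a convex combination of trees. Hajiaghayi [Haj26], improving on Räcke and Shah [RS14], showed that a single tree of quality $O(\log n)$ always exists. These constructions are also linearizations of polynomial size.

For trees, a lower bound of $\Omega(\log n)$ is known. In [Haj26] it is proved on diamond graphs, even for the expected value in a random tree, by testing a fixed list of $O(n)$ cuts. Such a test cannot work against the best of many trees, since each cut on the list can be given a tree on which it is exact. For distances, choosing the best tree does help. Random trees need stretch $\Omega(\log n)$ on diamond graphs [GNRS04], but every planar metric is covered by a constant number of trees with constant stretch [CCL+23].

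Jukna and Seiwert [JS20] proved lower bounds for approximation by $(\min,+)$ circuits, for problems with a linear objective whose weights are the inputs. That formulas can be weaker than circuits by a factor of $\log n$ in the exponent is known from exact monotone computation, as in [KW90].

We borrow two techniques. Recursive replacement of edges by a gadget is the usual source of lower bounds for embeddings [GNRS04, CG04]. The resampling in Section 4.4 is the top-down conditional rounding used for sparsest cut on graphs of bounded treewidth [CKR10, GTW13].

### 1.2 Our results

Fix $0<\epsilon<1$. An *$(n^w,\epsilon)$-linearization* is one that has at most $2^{n^{1-\epsilon}}$ formulas, each of size at most $n^w$. Throughout, $n$ is any sufficiently large even integer, and $w\ge2$ may depend on $n$. The hard graph depends on $n$, $w$ and $\epsilon$.

**Theorem 1** *There is a connected planar graph on $n$ vertices for which every $(n^w,\epsilon)$-linearization has distortion at least $2^{-O(w)}\log n$. For fixed $w$ this is $\Omega(\log n)$.*

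Hence the best worst-case distortion of formulas of any sufficiently large fixed polynomial size is $\Theta(\log n)$, both on planar graphs and on general graphs. No choice of divide steps, labels or charges removes the factor $\log n$ from the linearization of [FK00] at such a size. Neither does guessing $n^{1-\epsilon}$ arbitrary bits about the bisection before the decomposition is built.

Outside planar graphs we obtain a much better dependence on the size.

**Theorem 2** *There is a connected graph on $n$ vertices with no $K_7$ minor for which every $(n^w,\epsilon)$-linearization has distortion $\Omega(\log n/(w\log^2w))$.*

**Theorem 3** *There is a connected graph on $n$ vertices for which every $(n^w,\epsilon)$-linearization has distortion $\Omega(\log n/\log w)$.*

By Theorem 2, constant distortion on $K_7$-minor-free graphs requires formulas of size $n^{\Omega(\log n/(\log\log n)^2)}$. This is nearly optimal, since an embedding theorem of Le [Le26] implies that size $n^{O(\log n)}$ suffices (Proposition 8).

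These theorems limit a method, and are not hardness results for minimum bisection. For fixed $w$ our graphs have bounded treewidth, so a dynamic program that shares subproblems solves them exactly. The restriction to formulas is therefore necessary for these graphs.

Section 2 outlines the proof and defines the gadgets that it needs. Section 3 constructs them, and Section 4 turns any gadget into a lower bound. Section 5 relates formulas to known algorithms, and derives lower bounds for families of trees and for an actual approximation ratio.

### 1.3 Conventions and notation

Logarithms are to base 2. Hidden constants, and the meaning of "sufficiently large" above, may depend on $\epsilon$ but not on $w$, except where $w$ is said to be fixed. Graphs are simple and unweighted unless stated otherwise.

For nodes of a rooted tree, $g\preceq g'$ means that $g$ is an ancestor of $g'$ or equal to it. We then say that $g$ is *above* $g'$. Two nodes are *comparable* if one is above the other. In a parse, the nodes whose sets contain a given vertex form a path from the root to a leaf.

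A sum node *separates* an edge if each of its two children contains one endpoint. Every parse has exactly one node separating any given edge.

A *prediction* for an edge is a color. It is *wrong* for a cut if both endpoints have the other color. In particular, a prediction for an edge that is cut is never wrong.

## 2 Overview and techniques

The proof has three stages.

**Stage 1: Recursion.** We replace each edge of a gadget by a copy of the gadget, to depth $L$. A random minimum cut between two terminals is chosen in the top gadget, then independently inside each edge that it cuts, and so on. The cost of the resulting cut does not depend on these choices.

**Stage 2: Prediction.** A sum node passes the endpoints of each edge it separates to independent subproblems. We show that in effect it must predict a color for the edge, and pay when the prediction is wrong. Wrong predictions play the role of the charged-charged edges in [FK00].

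**Stage 3: Counting.** To decompose a gadget with few wrong predictions, a formula must guess many bits about the cut inside it. We show that the guesses for a constant fraction of the $L$ levels lie on one path from the root. In a formula, a node determines its whole path. So either there are very many nodes, or many levels contain wrong predictions, and the losses from these levels add up.

### Elimination maps

An *elimination map* of a graph assigns to each edge $e$ a node $\pi(e)$ of a rooted tree, so that edges with a common vertex receive comparable nodes. It records an order in which the graph is taken apart. Write
$$D_\pi(e)=\{e':\pi(e')\preceq\pi(e)\}.$$

**Proposition 1** *Every nonempty connected set $K$ of edges contains an edge whose node is above the nodes of all edges of $K$. Call this node $\mathrm{top}(K)$. Two connected sets with a common vertex have comparable tops.*

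**Proof.** Add the edges one at a time, keeping the set connected. A new edge $e$ meets some old edge $e'$. If $\pi(e')\preceq\pi(e)$, the old top still works. Otherwise $\pi(e)$ and the old top are both above $\pi(e')$, so they are comparable, and the higher one works. For the last statement, apply the first to the union. $\square$

### Hiding gadgets

**Definition (hiding gadget).** A *gadget* is a connected graph $\Gamma$ with terminals $s,t$, whose $M$ edges are partitioned into $\lambda\ge2$ paths from $s$ to $t$, called *strands*. It comes with a random cut $X$ in which $s$ is white, $t$ is black, and each strand has exactly one cut edge. For each value of $X$, some sets of edges are designated *rich*, and supersets of rich sets are rich.

For $0<\mu\le\lambda$, the gadget is *$(k,\mu)$-hiding* if the following hold.

(a) For every value of $X$ and every elimination map $\pi$, the set $D_\pi(e)$ is rich for at least $\lambda/16$ of the cut edges $e$.

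(b) Fix any set $D$ of edges and a prediction for each of them. With probability at most $2^{-k}$, the set $D$ is rich and fewer than $\mu$ of the predictions are wrong.

Each level of the recursion adds $\log M$ to the logarithm of the size of the graph, and requires about $k$ guessed bits. We therefore need gadgets in which $k$ is a large multiple of $w\log M$.

## 3 Finding hiding gadgets

Section 3.1 gives a planar gadget with $k=\Omega(\log^2M)$. Section 3.2 gives gadgets in which $k$ is a power of $M$.

### 3.1 A planar gadget

The cut will be a staircase in a grid. A single crossing of the staircase reveals only $O(\log M)$ bits. The point is that any decomposition must cross it $\Omega(\log M)$ times on its way to a typical cut edge.

**Lemma 2** *For every integer $r\ge1$ there is a $(2r^2,1)$-hiding gadget $\Gamma$ with $M\le2^{12r+10}$, such that $\Gamma$ together with the edge $st$ is planar.*

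**Proof.** Let $q=4^r$, $\Delta=4q^2$ and $N=(2q+2)\Delta$. Take the grid on $\{1,\dots,N\}^2$. For each row and each column, join $s$ to its first vertex and $t$ to its last vertex by new paths of length two. The extended rows and columns are the strands. Thus $\lambda=2N$ and $M=2N(N+3)\le2^{12r+10}$. Drawing $s$ at the lower left and $t$ at the upper right gives a plane drawing with both on the outer face.

Choose $\sigma_0,\dots,\sigma_q$ independently and uniformly from $\{1,\dots,\Delta\}$, and put
$$p_i=(a_i,b_i)=\bigl(2i\Delta+\sigma_i,\ 2(q-i)\Delta+\sigma_i\bigr).$$
The $a_i$ increase and the $b_i$ decrease. A grid vertex is white if and only if it is coordinatewise at most some $p_i$. The neighbors of $s$ are white and those of $t$ are black. The white vertices of each strand form a prefix, so each strand has one cut edge.

For $1\le i\le q$, the *block* $K_i$ consists of the white path that goes from $p_{i-1}$ down to $(a_{i-1},b_i)$ and then right to $p_i$, together with the cut edges
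$$(a_{i-1},y)(a_{i-1}+1,y)\quad\text{for } b_i<y\le b_{i-1},$$
$$(x,b_i)(x,b_i+1)\quad\text{for } a_{i-1}<x\le a_i .$$
Each block is connected and has exactly $4\Delta$ cut edges. Different blocks have different cut edges, and consecutive blocks share a vertex. Call a set of edges rich if it contains an edge of at least $2r$ blocks.

*Property (a).* Consider an interval of consecutive blocks. Define the *rank* of $K_i$ in this interval as the number of its blocks $K_j$ with $\mathrm{top}(K_j)\preceq\mathrm{top}(K_i)$, including $K_i$ itself.

We claim that at most $2^d-1$ blocks have rank at most $d$. This holds for $d=0$. The union of the interval is connected, so by Proposition 1 some block has its top above all the others. Deleting this block leaves at most two intervals, and lowers every other rank by at least one. Induction gives the bound $1+2(2^{d-1}-1)$.

Apply the claim to all $q$ blocks with $d=2r-1$. More than $q/2$ blocks have rank at least $2r$, and $D_\pi(e)$ is rich for every edge $e$ in such a block. These blocks contain at least $2q\Delta\ge\lambda/16$ cut edges.

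*Property (b).* Fix $D$ and its predictions. Let $T_i$ be the set of pairs $(\sigma_{i-1},\sigma_i)$ that occur in some outcome in which $D$ meets $K_i$ and no prediction is wrong.

We claim that $T_i$ has at most two pairs with any given difference $\sigma_i-\sigma_{i-1}$. Suppose it has three, witnessed in increasing order by outcomes $X^-,X,X^+$. Take an edge $e\in D$ in the block $K_i$ of $X$, and let $p_{i-1},p_i$ refer to $X$.

Each endpoint of $e$ is at most $p_{i-1}+(1,1)$ or at most $p_i+(1,1)$. So both endpoints are white in $X^+$.

Each endpoint $(x,y)$ also satisfies $x\ge a_{i-1}$ and $y\ge b_i$. In $X^-$, the corners with index at most $i-1$ have first coordinate less than $a_{i-1}$, and the other corners have second coordinate less than $b_i$. So both endpoints are black in $X^-$. The prediction for $e$ is then wrong in $X^+$ or in $X^-$, a contradiction.

It follows that $|T_i|<4\Delta$, so $(\sigma_{i-1},\sigma_i)\in T_i$ with probability at most $4/\Delta$. These events are independent for indices of the same parity. If $D$ is rich and no prediction is wrong, they hold for some $r$ indices of the same parity. The probability of this is at most $q^r(4/\Delta)^r=2^{-2r^2}$. $\square$

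### 3.2 Gadgets from robust graphs

Let $\rho$ be a positive integer. A graph with $m$ edges and no isolated vertices is *$\rho$-robust* if deleting fewer than $\rho$ edges always leaves a connected subgraph with at least $0.9m$ edges.

**Lemma 3** *Let $H$ be $\rho$-robust, with $m$ edges and maximum degree $d$. Then there is a $\left(\frac{\rho}{64d}-2,\frac\rho8\right)$-hiding gadget $\Gamma$ with $\lambda=2m$ and $M=10m$. If $H$ is planar, so is $\Gamma-\{s,t\}$.*

**Proof.** Take the vertices of $H$, the terminals $s,t$, and a vertex $v_f$ for each edge $f$ of $H$. For each $f$ and each endpoint $u$ of $f$, add a strand
$$s,\ s',\ u,\ v_f,\ t',\ t,$$
where $s'$ and $t'$ are new vertices used by this strand only. Call $uv_f$ a *core edge* of $f$. Deleting $s$ and $t$ leaves a subdivision of $H$ with pendant vertices.

Color the vertices of $H$ independently and uniformly, conditioned on cutting at least $m/4$ edges of $H$. The number of cut edges has mean $m/2$ and is at most $m$, so the condition has probability at least $1/3$. Color $v_f$ white if both endpoints of $f$ are white, and black otherwise. Color each $s'$ white and each $t'$ black. Every strand then has one cut edge. A set is rich if it contains core edges of at least $\rho$ different edges of $H$.

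*Property (a).* Map each edge of $H$ to the top of its two core edges. By Proposition 1 this is an elimination map of $H$. Among the connected sets of at least $0.9m$ edges of $H$, choose a set $K$ whose top $g$ is deepest. Let $U$ be the set of edges of $H$ mapped above $g$.

Suppose that $|U|<\rho$. Then there is a connected set $K'$ of at least $0.9m$ edges that avoids $U$. It meets $K$, so its top is comparable with $g$. Its top is not above $g$, and hence is deeper than $g$, contrary to the choice of $K$.

Thus $|U|\ge\rho$, and $D_\pi(e)$ is rich for every core edge $e$ of an edge in $K$. At least $m/4-m/10\ge\lambda/16$ edges of $K$ have endpoints of different colors. For each of them, the core edge at the white endpoint is cut.

*Property (b).* Here richness does not depend on $X$, so assume that $D$ is rich. Choose $\rho$ core edges in $D$ that belong to different edges of $H$. Let $Z$ count the wrong predictions among them.

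First drop the conditioning. The edge $uv_f$ has two black endpoints with probability $1/2$, and two white endpoints with probability $1/4$. So $\mathbb E Z\ge\rho/4$.

Recoloring $u$ changes $Z$ by at most the number $d_u$ of chosen edges of $H$ at $u$. Moreover $\sum_ud_u^2\le d\sum_ud_u=2\rho d$. The bounded differences inequality [McD89] states that $\Pr[Z\le\mathbb EZ-x]\le\exp(-2x^2/\sum_u d_u^2)$. Hence $\Pr[Z<\rho/8]\le e^{-\rho/(64d)}$. Conditioning multiplies this by at most 3. $\square$

**Lemma 4** *Let $h$ be a positive multiple of 80. The $h\times h$ grid is $(h/5)$-robust, and the complete graph on $h$ vertices is $(h(h-1)/80)$-robust.*

**Proof.** In the grid, fewer than $h/5$ of the $2h$ rows and columns lose an edge. The others include a row and a column, so their union is connected. It has at least $(2h-h/5)(h-1)=0.9m$ edges.

In the complete graph, fewer than $m/40$ edges are deleted. Some vertex loses at most $(h-1)/40$ neighbors, and these are incident with at most $m/20$ edges. Its component therefore has at least $m-m/20-m/40\ge0.9m$ edges. $\square$

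## 4 The lower bound

In this section we prove the following theorem, for the graph $G$ defined in Section 4.1.

**Theorem 4** *Let $\Gamma$ be a $(k,\mu)$-hiding gadget with $k\ge2^{16}(w/\epsilon)\log M$. Then every $(n^w,\epsilon)$-linearization of $G$ has distortion at least*
$$2^{-13}\,\epsilon\cdot\frac\mu\lambda\cdot\frac{\log n}{\log M}.$$

### 4.1 Recursion stage

Let $G_0$ be a single edge $st$. Obtain $G_{j+1}$ from $\Gamma$ by directing each strand from $s$ to $t$, and replacing each edge $ab$ by a copy of $G_j$ with terminals $a$ and $b$. Then $G_j$ has $M^j$ edges. Concatenating strands partitions them into $\lambda^j$ paths between its terminals, which we again call strands.

Put
$$L=\left\lfloor\frac{\epsilon\log n}{2\log M}\right\rfloor,\qquad A=\lceil n^{1-\epsilon}\rceil+8 .$$
The graph $G_L$ has at most $n^{\epsilon/2}+1$ vertices, so $2A$ copies of it have fewer than $n$ vertices. The graph $G$ consists of $A$ *primary* copies of $G_L$, a *mirror* copy for each of them, and a path on the remaining vertices, whose number is even. These $2A+1$ pieces are connected by $2A$ bridges.

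If $L=0$, the bound in Theorem 4 is less than 1 and there is nothing to prove. Assume therefore that $L\ge1$. Then
$$L\ge\frac{\epsilon\log n}{4\log M}.\tag{1}$$

From now on, a *copy of level $j$* is one of the copies of $G_{L-j}$ that arise in the construction of a primary copy. A copy of level $j<L$ has one *child* for each edge of $\Gamma$. The terminals of its children form its *skeleton*, which we identify with the vertex set of $\Gamma$.

For every copy $C$ of level less than $L$, draw an independent cut $X_C$ of the gadget. Write $\mathbf X$ for the whole collection. The primary copies are *active*. An active copy $C$ of level less than $L$ colors its skeleton by $X_C$. Its children on cut edges are active. Each other child is colored entirely in the common color of its terminals, and no copy inside it is active.

There are $A\lambda^j$ active copies of level $j$. Every strand of an active copy has exactly one cut edge.

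Give each mirror the opposite colors to its primary copy. Color the first half of the path white and the second half black. The result is a bisection of cost at most
$$2A\lambda^L+2A+1\le4A\lambda^L.\tag{2}$$

Fix an $(n^w,\epsilon)$-linearization. We may assume that all bisections have finite charge. For each $\mathbf X$, fix a parse $\beta(\mathbf X)$ that produces this bisection and whose value equals its charge.

### 4.2 Prediction stage

The next lemma holds for every linearization. Its proof is deferred to Section 4.4.

**Lemma 5** *Let $\beta$ be a random parse of a linearization. One can fix, for each sum node and each edge that it separates, a prediction that depends only on the distribution of $\beta$, with the following property. Give each edge the prediction of the node of $\beta$ that separates it. Then the expected value of $\beta$ is at least the expected number of predictions that are wrong for the cut produced by $\beta$.*

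Fix these predictions for $\beta=\beta(\mathbf X)$. We now lift them from edges of $G$ to edges of the gadgets.

Let $C'$ be a child of some copy, with $\kappa$ strands, and let $a$ be one of its terminals. A strand is *intact* at a node $g$ if all its vertices lie in $V(g)$. A sum node *opens* $C'$ if more than $\kappa/2$ strands of $C'$ are intact at it, and at most $\kappa/2$ are intact at each of its children.

Every parse has exactly one node that opens $C'$. Indeed, every strand contains $a$, so strands can be intact only along the path to the leaf of $a$. Along this path their number decreases from $\kappa$ to $0$, and it can drop only from a sum node to its child.

Suppose that $g$ opens $C'$, and let $g^+$ be its child containing $a$. At least $\kappa/2$ strands are not intact at $g^+$. For each of them, consider the last node on the path from the root to $g^+$ at which it is intact. This is a sum node above $g$. Its child on the path contains $a$ but not the whole strand, so it separates some edge of the strand. Fix one such edge, together with that node's prediction for it.

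The strands are edge-disjoint, so at least $\kappa/4$ distinct edges receive the same prediction in this way. Fix such a color as the prediction of $g$ for $C'$. It depends on $g$ and $C'$, and not on the outcome $\mathbf X$.

Now let $C$ be a copy of level less than $L$. The parse $\beta(\mathbf X)$ opens each child of $C$, and thus makes a prediction for each edge of $\Gamma$. Call $C$ *faulty* if it is active and at least $\mu$ of these predictions are wrong for $X_C$.

Suppose that $C$ is active and has level $j$. A wrong prediction for one of its children means that the whole child has the other color. The child then contains at least $\lambda^{L-j-1}/4$ wrongly predicted edges of $G$. The inactive children of active copies are pairwise edge-disjoint, across all levels. If $F_j$ is the number of faulty copies of level $j$, Lemma 5 therefore gives
$$\mathbb E[\text{value of }\beta(\mathbf X)]\ \ge\ \frac{\mu}{4\lambda}\,A\lambda^L\sum_{j=0}^{L-1}\frac{\mathbb EF_j}{A\lambda^j}.\tag{3}$$

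### 4.3 Counting stage

**Lemma 6** *The sum in (3) is at least $L/128$.*

**Proof.** For a node $g$ and a copy $C$ of level less than $L$, let $D(C,g)$ be the set of edges of $\Gamma$ whose child in $C$ is opened by a node above $g$. Each such edge carries the prediction of its opening node. The node $g$ has a unique path to the root, so this set and its predictions are determined by $C$ and $g$.

Say that $g$ *guesses* $C$ if $D(C,g)$ is rich for $X_C$ and fewer than $\mu$ of its predictions are wrong for $X_C$. This is defined whether or not $C$ is active or $g$ belongs to $\beta(\mathbf X)$. For fixed $g$ and $C$, it depends only on $X_C$. By property (b), its probability is at most $2^{-k}$.

Given $\mathbf X$, choose $e^*$ uniformly among the $A\lambda^L$ cut edges of the primary copies. Let $C_0\supset C_1\supset\dots\supset C_L$ be the copies containing it. Each $C_j$ is uniform among the active copies of level $j$. So the sum in (3) is the expected number of faulty copies among $C_0,\dots,C_{L-1}$.

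Let $g^*$ be the node of $\beta(\mathbf X)$ that separates $e^*$. If $D(C_j,g^*)$ is rich and $g^*$ does not guess $C_j$, then $C_j$ is faulty. We estimate the numbers of rich levels and of guessed levels separately.

*Many levels are rich.* Fix $j<L$, and condition on $\mathbf X$ and $C_j$. For an edge $e$ of $\Gamma$, let $\pi(e)$ be the node of $\beta(\mathbf X)$ that opens the corresponding child of $C_j$. The set $V(\pi(e))$ contains both terminals of that child. Hence edges with a common vertex have comparable nodes, and $\pi$ is an elimination map. Moreover $D_\pi(e)=D(C_j,\pi(e))$.

The child $C_{j+1}$ corresponds to a uniformly random cut edge $e$ of $X_{C_j}$. By property (a), the set $D(C_j,\pi(e))$ is rich with probability at least $1/16$.

Condition also on $C_{j+1}$. The edge $e^*$ lies on a uniformly random strand of $C_{j+1}$, which is intact at $\pi(e)$ with probability more than $1/2$. In that case both endpoints of $e^*$ lie in $V(\pi(e))$. Then $\pi(e)\preceq g^*$, and so $D(C_j,g^*)\supseteq D(C_j,\pi(e))$.

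The expected number of levels $j$ for which $D(C_j,g^*)$ is rich is therefore at least $L/32$.

*Few levels are guessed.* Let $\Phi$ be one of the formulas. Call a primary copy $R$ *exceptional* for $\Phi$ if there are a node $g$ of $\Phi$ and an edge of $R$ such that $g$ guesses at least $L/64$ of the copies containing this edge.

For fixed $g$, the events of guessing different copies are independent. Take a union bound over $g$, the edge, and the set of guessed levels. By (1) we have $n^w\le M^{4wL/\epsilon}$, and so
$$\Pr[R\text{ is exceptional for }\Phi]\le n^wM^L2^L\,2^{-kL/64}\le\left(M^{6w/\epsilon}\,2^{-k/64}\right)^L\le2^{-512}.$$

This event depends only on the cuts $X_C$ with $C\subseteq R$. For fixed $\Phi$, the events for different $R$ are thus independent. The probability that at least $A/256$ primary copies are exceptional for $\Phi$ is at most $2^A\cdot2^{-512A/256}=2^{-A}$. There are at most $2^{A-8}$ formulas, so this happens for some formula with probability at most $1/256$.

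Given $\mathbf X$, the copy $C_0$ is uniform among the primary copies. It is therefore exceptional for the formula containing $\beta(\mathbf X)$ with probability at most $1/256+1/256$. If it is not exceptional, $g^*$ guesses fewer than $L/64$ of the $C_j$. The expected number of guessed levels is thus at most $L/64+L/128$.

The expected number of faulty levels is at least $L/32-L/64-L/128=L/128$. $\square$

**Proof.** (of Theorem 4). By (3) and Lemma 6, one of our bisections has charge at least $A\lambda^L\cdot\mu L/(512\lambda)$. Divide by (2) and apply (1). $\square$

**Proof.** (of Theorems 1, 2 and 3). For Theorem 1, use Lemma 2 with $r=\lceil2^{20}w/\epsilon\rceil$. Then $2r^2\ge2^{16}(w/\epsilon)(12r+10)$, so Theorem 4 applies. Here $\mu=1$ and $\lambda\log M=2^{O(w)}$. Replacing an edge of a plane graph by a plane graph with both terminals on its outer face preserves planarity. Hence $G$ is planar.

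For Theorem 2, apply Lemmas 3 and 4 to the $h\times h$ grid. We get $k=h/1280-2$, $\log M=O(\log h)$ and $\mu/\lambda=\Omega(1/h)$. A suitable $h=\Theta(w\log w)$ satisfies the hypothesis of Theorem 4 and gives the stated bound.

In this case $\Gamma+st$ becomes planar when two vertices are deleted, so it has no $K_7$ minor. The graph $G$ is a subgraph of one obtained by gluing copies of $\Gamma+st$ and single edges along cliques of size at most two. Such gluing creates no $K_7$ minor.

For Theorem 3, use the complete graph on $h$ vertices. Now $k=h/5120-2$ and $\mu/\lambda=1/640$. Again $h=\Theta(w\log w)$ suffices, and $\log M=O(\log w)$. $\square$

### 4.4 Charge vs. wrong predictions

**Proof.** (of Lemma 5). Join all the formulas under a new min node with constant 0. For each node $g$, let $P(g)=\Pr[g\in\beta]$. Since every node has at most one parent, $P$ at a min node is the sum of $P$ over its children, and $P$ at a sum node equals $P$ at each child.

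Draw a second parse $\beta'$ from the root down. At each min node $g$ reached, choose the child $g'$ with probability $P(g')/P(g)$, independently of all other choices. By induction, $\Pr[g\in\beta']=P(g)$ for every $g$. So $\beta$ and $\beta'$ have the same expected value.

Let $v\in V(g)$. The probability that $g\in\beta$ and $v$ is white is the sum of $P$ over the leaves below $g$ that color $v$ white. The same holds for $\beta'$. Hence, given that $g$ is in the parse, the color of $v$ has the same distribution under $\beta$ and under $\beta'$.

Suppose that $g$ separates the edge $uv$ and $P(g)>0$. Let $p_u$ and $p_v$ be the conditional probabilities that $u$ and $v$ are white. Predict white if $p_v\ge1/2$, and black otherwise. Given $g\in\beta$, this is wrong with probability at most $\min\{p_v,1-p_v\}$. At nodes with $P(g)=0$, predict arbitrarily.

Given $g\in\beta'$, the colors of $u$ and $v$ are chosen in different subtrees, and are independent. So $\beta'$ cuts $uv$ with conditional probability
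$$p_u(1-p_v)+(1-p_u)p_v\ \ge\ \min\{p_v,1-p_v\}.$$
Multiply by $P(g)$, and sum over all edges and all nodes separating them. The expected cost of the cut produced by $\beta'$ is thus at least the expected number of wrong predictions of $\beta$. The value of $\beta'$ is at least this cost, by the definition of a linearization. $\square$

The cut produced by $\beta'$ need not be a bisection. This is where we use that the charge bounds the cost of every cut, as it does in [FK00, Lemma 6].

## 5 Algorithms and trees

### 5.1 Known constructions as formulas

In [FK00], a subproblem consists of a node $i$ of the decomposition tree, a guess list with the labels of the marked ancestors of $i$, and a number of white vertices. Omit this number, which serves only to enforce balance.

For an internal node $i$ and a guess list, create a sum node. Its two children are min nodes, ranging over the extensions of the list to the two children of $i$. For a leaf $i$ and a guess list, create a min node over the two colors, with the white and black charges as constants. A final min node chooses the label of the root.

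A guess list determines the list at the parent, so the result is a formula. It has polynomial size because a list holds $O(\log n)$ bits. By Lemmas 6 and 8 of [FK00] it is a linearization. The proofs of their Lemmas 5 and 7 do not use the optimality of the bisection, so its distortion is $O(\tau\log n)$.

Other constructions arise from graphs. Let $H$ be a graph with nonnegative edge weights whose vertex set contains $V$. The *$H$-cost* of a cut of $G$ is the least weight of a cut of $H$ that extends it. We say that $H$ *dominates* $G$ if the $H$-cost is never less than the cost.

Suppose that $H$ has $N$ vertices and *treedepth* at most $d$. This means that there is a rooted forest on its vertices, with at most $d$ vertices on each path from a root, in which the endpoints of each edge of $H$ are comparable. Then the $H$-cost is the charge of a formula of size $O(2^dN)$, built as follows.

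For each vertex $x$ and each coloring of its proper ancestors, a min node chooses the color of $x$. Each choice pays for the edges from $x$ to ancestors of the other color. It then sums the subformulas of the children of $x$, together with a leaf for $x$ if $x\in V$. Sum over the roots of the forest, replace subformulas with no vertex of $V$ by their minimum values, and make the sums binary.

A graph of treewidth $t\ge1$ has treedepth $O(t\log N)$. If $t$ is fixed and $N$ is polynomial in $n$, the formula has polynomial size. Theorem 1 thus gives the following.

**Corollary 7** *For fixed $t$ and $c$, there is a planar graph on $n$ vertices with the following property. For any $2^{n^{1-\epsilon}}$ or fewer dominating graphs, each of treewidth at most $t$ and with at most $n^c$ vertices, some bisection is overestimated by a factor of $\Omega(\log n)$ in every one of them.*

For trees, the bound on the number of vertices is no restriction. Vertices outside $V$ of degree at most two can be deleted or suppressed, which leaves $O(n)$ vertices. For comparison, $2^n$ trees suffice to represent all cuts exactly.

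### 5.2 Constant distortion with an excluded minor

The following upper bound combines a theorem of Le with the minimax argument of Räcke [Räc08] and of Andersen and Feige [AF09]. We include it for comparison with Theorem 2.

**Proposition 8** *Every connected graph excluding a fixed minor has a linearization by one formula of size $n^{O(\log n)}$ and distortion at most 4.*

**Proof.** Give the edges positive lengths $\ell$. By [Le26, Theorem 2], there is a random graph $H$ on $V$ with edge lengths and treewidth $O(\log n)$, whose distances satisfy $d_H\ge d_G$ and $\mathbb E\,d_H\le2d_G$. So some such $H$ has $\sum_{uv\in E}d_H(u,v)\le2\sum_e\ell(e)$.

Route each edge of $G$ along a shortest path of $H$. Let the weight of an edge of $H$ be the number of routes through it. With these weights $H$ dominates $G$.

Next, map each edge of $H$ to a shortest path of $G$. Let $\mathrm{load}(e)$ be the total weight mapped through $e$. Then
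$$\sum_e\ell(e)\,\mathrm{load}(e)\le\sum_{uv\in E}d_H(u,v)\le2\sum_e\ell(e).$$
There are finitely many choices of graph, routes and paths. By continuity such a choice also exists for nonnegative lengths. The minimax theorem gives a distribution over these choices with $\mathbb E\,\mathrm{load}(e)\le2$ for all $e$.

The $H$-cost of a cut is at most the total load of its edges. It therefore exceeds four times the cost with probability at most $1/2$. Among $n+1$ independent samples, with positive probability every cut has a sample for which this does not happen. Each sample has treedepth $O(\log^2n)$. Join their formulas under a min node. $\square$

### 5.3 From distortion to approximation ratio

Distortion concerns the worst bisection, which need not be the optimal one. Vertex weights can make it optimal. In the weighted problem, the two sides must have equal total weight.

Call an algorithm *oblivious* if it works as follows. Without reading the vertex weights, it builds a linearization of each connected component by one formula, which is exact on single edges and on cuts that use only one color. It then outputs a weighted bisection of minimum total charge. The construction of [FK00], with the vertex weights used only in the combining stage, is of this kind.

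**Corollary 9** *An oblivious algorithm whose formulas have polynomial size has approximation ratio $\Omega(\log n)$ on planar graphs with polynomially bounded integer vertex and edge weights.*

**Proof.** Take $G$ from Theorem 1. Apply the theorem to the algorithm's formula for $G$ together with a copy in which the colors are exchanged. We get a bisection $(W,B)$, of cost $c$, whose charge in either orientation is at least $\alpha c$ for an integer $\alpha=\Theta(\log n)$.

Add a disjoint edge $xy$ of weight $\alpha c-1$, and an isolated vertex $z$. Give weight 1 to each vertex of $W$, and weight $n$ to $y$ and to each vertex of $B$. Give weight $n/2$ to $x$, and $n+n^2/2$ to $z$.

The total weight is $n^2+3n$. So the side of $z$ needs additional weight exactly $n/2$, and it is either $\{z\}\cup W$ or $\{z,x\}$. The first has cost $c$ and charge at least $\alpha c$. The second has cost and charge $\alpha c-1$. The algorithm outputs the second, and its ratio is at least $\alpha-1$. $\square$

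We do not know whether the exponential dependence on $w$ in Theorem 1 is necessary, or whether Theorem 3 is tight for growing $w$.
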